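# The exact rate of superlinear convergence of the conjugate gradient method under compact perturbations

Claude

*Autonomous unpublished manuscript*

We apply the Conjugate Gradient Method to a quadratic functional in a real Hilbert space with positive definite Hessian $A=A_1+A_2$, where $A_1$ is positive definite with spectrum $\Sigma$ and $A_2$ is compact. Suppose that $\Sigma$ is infinite and that the singular values of $A_2$ are bounded by a nonincreasing null sequence $\sigma_j$ with $\inf\sigma_{2j}/\sigma_j>0$. Then the $n$-th root of the error is at most $1+o(1)$ times the convergence factor of the set $\Sigma+[0,\sigma_n]$. If $\Sigma$ is also the essential spectrum of $A_1$, a single problem attains this bound asymptotically. For algebraic $A_1$ with eigenvalues of infinite multiplicity, we find the worst-case rate, with its constant, over balls in every Schatten class $0<p<\infty$ and in every symmetric norm not equivalent to the operator norm.

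The Conjugate Gradient Method (CGM) has been known since Hayes [8] to converge superlinearly when the Hessian is a compact perturbation of the identity. Fortuna [4] proved that
$$\sqrt[n]{Q_n}\to0$$
whenever $A_1>0$ is algebraic and $A_2\ge0$ is compact. Here $Q_n$ is the excess of the functional over its minimum after $n$ steps. The qualitative question was later settled by potential theory. The optimal linear convergence factor vanishes exactly when the spectrum has logarithmic capacity zero, and compact perturbations preserve this property (Halmos [7], Stirling [14], Nevanlinna [11]).

Less is known about the speed. For $A_1=I$, Winther [15], Nevanlinna [11] and Moret [10] bound the error through the singular values of $A_2$. In the Schatten class of index $p$ their bounds give the order $n^{-1/p}$ for the $n$-th root of the error. The sharpness of such bounds is discussed in [5]. Upper bounds for more general $A_1$ appear in [3], [9] and [12].

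Below we determine the worst-case speed up to a factor $1+o(1)$, for the classes named above. To our knowledge, neither the law for infinite spectra of capacity zero nor the constants for several eigenvalues have been published. We borrow three ideas: cancelling the poles of a resolvent by a scalar analytic function [9], [11]; reducing the worst case to $n+1$ eigenvalues [6]; and the extremality of an interval for moments of equilibrium measures [1].

**Problem.** A model is the control problem of [4], now with a weight depending on time. The process is
$$\dot x(t)=D_0x(t)+D_1x(t-d)+D_2u(t),\qquad t\in[t_0,t_1],\tag{1}$$
with given initial history, and the cost is
$$\tfrac12\int_{t_0}^{t_1}\big[(x,Sx)+(u,R(t)u)\big]\,dt.\tag{2}$$
Here $S\ge0$, and $R(t)$ is symmetric, bounded, measurable and uniformly positive definite.

Write $x=x_0+Zu$. The Hessian in $L^2$ is $A_1+A_2$, where $A_1$ is multiplication by $R(t)$ and $A_2=Z^*SZ$. By (1), $Z$ is the integration operator composed with a bounded operator. Hence the singular values satisfy $s_j(A_2)=O(j^{-2})$. The operator $A_1$ is algebraic when $R$ is constant, but not in general.

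We pass to the abstract setting. Let $H$ be a real Hilbert space and
$$Q(u)=\tfrac12\langle u-\hat u,A(u-\hat u)\rangle,\qquad A=A_1+A_2.$$
We fix a bounded selfadjoint $A_1$ with spectrum $\Sigma\subset(0,\infty)$ and a number $0<m<\min\Sigma$. Throughout, $A_2$ is compact and selfadjoint, and $A\ge mI$. The last condition is automatic if $A_2\ge0$.

Let $u_n$ be the iterates of CGM from $u_0\ne\hat u$, and put
$$e_n=u_n-\hat u,\qquad Q_n=Q(u_n),\qquad \varepsilon_n=\sqrt{Q_n/Q_0}.$$
We use the standard description $e_n=p_n(A)e_0$. The polynomial $p_n$ minimizes $\langle p(A)e_0,Ap(A)e_0\rangle$ over real $p$ with $\deg p\le n$ and $p(0)=1$, and its zeros lie in the convex hull of $\operatorname{sp}A$. In particular $\varepsilon_n\le1$ and
$$\varepsilon_n|p(0)|\le\max_{\operatorname{sp}A}|p|\qquad(\deg p\le n).\tag{3}$$

For $\delta>0$ the set $E_\delta=\Sigma+[0,\delta]$ is a finite union of intervals. Let $\omega_\delta$ be its equilibrium measure and
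$$g_\delta(z)=\int\log|z-t|\,d\omega_\delta(t)-\log\operatorname{cap}E_\delta$$
its Green function. This function is continuous, nonnegative, zero on $E_\delta$ and harmonic elsewhere [13]. The *convergence factor* of $E_\delta$ is
$$q(\delta)=\exp(-g_\delta(0))=\operatorname{cap}E_\delta\cdot\exp\Big(-\int\log t\,d\omega_\delta(t)\Big).\tag{4}$$
We write $\sim$ when a ratio tends to $1$, and $\asymp$ when it eventually stays between positive constants.

**THEOREM 1.** *Let $\sigma_j$ be a positive nonincreasing null sequence with*
$$\inf_j\sigma_{2j}/\sigma_j>0,\tag{5}$$
*and let $\Sigma$ be infinite.*

(i) *Uniformly in $u_0$ and in all $A_2$ with $s_j(A_2)\le\sigma_j$ for every $j$,*
$$\sqrt[n]{\varepsilon_n}\le(1+o(1))\,q(\sigma_n).$$

(ii) *If $\Sigma$ is the essential spectrum of $A_1$, there are $u_0$ and $A_2\ge0$ with $s_j(A_2)\le\sigma_j$, both independent of $n$, such that*
$$\sqrt[n]{\varepsilon_n}\sim q(\sigma_n).$$

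*If instead $\Sigma$ has $N$ points, both statements hold up to constant factors, and $q(\sigma_n)\asymp\sigma_n^{1/N}$.*

Every compact $A_2\neq0$ has such a majorant, for instance $\sigma_j=\max_i s_i(A_2)\min(1,i/j)$. By (4), $q(\delta)\to0$ as $\delta\to0$ exactly when $\operatorname{cap}\Sigma=0$. So Theorem 1 contains the theorem of [4] and its extension to capacity zero.

The second theorem supplies the constant for algebraic $A_1$ when $A_2$ ranges over a ball. Let $\Phi$ be one of the following:

- a symmetric norm on finitely supported sequences, with $\Phi(1,0,\dots)=1$;
- the $\ell^p$ quasinorm with $0<p<1$.

We apply $\Phi$ to an operator through its singular values, taking the supremum over finite sections. Let $\varphi(k)=\Phi(1,\dots,1)$, with $k$ ones. We assume $\varphi(k)\to\infty$, which excludes only norms equivalent to the operator norm.

Fix $M>0$, and let $W_n$ be the supremum of $\varepsilon_n$ over all $u_0$ and all $A_2$ with $\Phi(A_2)\le M$. We treat two cases together: $a=2$ means that $A_2\ge0$ is required, and $a=0$ means that it is not. Let $T_n$ be the $n\times n$ tridiagonal matrix with $a$ on the diagonal and $1$ on the two adjacent diagonals.

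**THEOREM 2.** *Let $\Sigma$ be the essential spectrum of $A_1$. Put $\kappa=N^{1/p-1}$ if $\Sigma$ has $N$ points and $\Phi$ is the quasinorm with $p<1$, and $\kappa=1$ otherwise. Then*
$$\sqrt[n]{W_n}\sim q\big(4\kappa M/\Phi(T_n)\big).$$
*For $\Sigma=\{c_1,\dots,c_N\}$ this reads*
$$\sqrt[n]{W_n}\sim\gamma\Big(\frac{\kappa M}{\Phi(T_n)}\Big)^{1/N},\qquad
\gamma=\frac{\prod_{i<l}|c_i-c_l|^{2/N^2}}{\prod_i c_i^{1/N}}.\tag{6}$$

Each theorem rests on three lemmas. For Theorem 2 we set $\sigma_j=M/\varphi(j)$. This sequence satisfies (5), and $\Phi(A_2)\le M$ implies $s_j(A_2)\le\sigma_j$. In both theorems put $\Lambda=\|A_1\|+\sigma_1$. Then $\operatorname{sp}A\subset[m,\Lambda]$, and $E_\delta\subset[m,\Lambda]$ for $\delta\le\sigma_1$. Constants $C$ may depend on $\Sigma$, $m$, $(\sigma_j)$ and $\Phi$.

**LEMMA 1.** (i) *If $\Sigma$ has $N$ points, then $q(\delta)\sim\gamma(\delta/4)^{1/N}$ as $\delta\to0$.*

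(ii) *For $L\ge1$ put $\theta(\delta,L)=\max\{g_\delta(z):z\in\mathbb C,\ \operatorname{dist}(z,\Sigma)\le L\delta\}$. Then*
$$\theta(\delta,L)\le\log(4L+5),\qquad q(\delta)\le q(L\delta)\le q(\delta)\exp\theta(\delta,L).$$
*If $\Sigma$ is infinite, then $\theta(\delta,L)\to0$ as $\delta\to0$.*

**Proof.** The arcsine distribution $\alpha$ on an interval $J$ of length $\delta$ satisfies
$$\int\log|x-t|\,d\alpha(x)\ge\log\max\big(\delta/4,\operatorname{dist}(t,J)\big),\tag{7}$$
with equality for $t\in J$.

(i) Let $w_i$ be the $\omega_\delta$-measure of $[c_i,c_i+\delta]$. Integrating $g_\delta=0$ against the arcsine distribution of this interval gives
$$\log\operatorname{cap}E_\delta=w_i\log(\delta/4)+\sum_{l\ne i}w_l\log|c_i-c_l|+O(\delta).$$
Subtracting two of these equations shows that $w_i-w_l\to0$, so $w_i\to1/N$. Now average over $i$ and use (4).

(ii) Let $c\in\Sigma$, $|z-c|\le L\delta$ and $J=[c,c+\delta]$. We have $g_\delta(z)=g_\delta(z)-\int g_\delta\,d\alpha$ and $|z-t|\le(L+1)\delta+\operatorname{dist}(t,J)$. By (7),
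$$g_\delta(z)\le\int\log\Big(1+\frac{(L+1)\delta}{\max(\delta/4,\operatorname{dist}(t,J))}\Big)d\omega_\delta(t).$$
This gives the bound $\log(4L+5)$. With $B=\{t:\operatorname{dist}(t,J)<\sqrt\delta\}$, it also gives
$$g_\delta(z)\le\omega_\delta(B)\log(4L+5)+(L+1)\sqrt\delta.$$
For small $\delta$, the equality $g_\delta(c)=0$ implies
$$\log\operatorname{cap}E_\delta\le\omega_\delta(B)\log(2\sqrt\delta)+\log^+\Lambda.$$
If $\Sigma$ is infinite, apply (i) and (4) to any $N$ of its points. This yields $\log\operatorname{cap}E_\delta\ge N^{-1}\log\delta-O(1)$. Hence $\omega_\delta(B)\le2/N+o(1)$, uniformly in $c$. Since $N$ is arbitrary, $\theta(\delta,L)\to0$.

Finally, $g_\delta-g_{L\delta}$ is bounded and harmonic off $E_{L\delta}$, and lies between $0$ and $\theta(\delta,L)$ on $E_{L\delta}$. By the maximum principle the same bounds hold at $0$. Q.E.D.

**LEMMA 2.** *Let $0<\delta\le\min(m/3,\sigma_1)$ and $s_{k+1}(A_2)\le\delta$. Put $\Pi=\prod_{j\le k}(1+s_j(A_2)/\delta)$. Then for every $n\geq1$*
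$$\varepsilon_n\le C\delta^{-2}\,\Pi^2\,q(\delta)^n\exp\big(n\theta(\delta,3)\big).$$

**Proof.** The set
$$U=\{x+iy:\operatorname{dist}(x,\Sigma)\le2\delta,\ |y|\le2\delta\}$$
is a finite union of disjoint rectangles of height $4\delta$ and width at least $4\delta$. Its boundary has length at most $8\Lambda$, and $|z|\ge\delta$ on $U$.

We first construct a polynomial which is small on $U$. Choose $x_j\in E_\delta$ with $\omega_\delta((-\infty,x_j])=(j-\frac12)/n$, and let $h(z)=\prod_{j=1}^n(1-z/x_j)$. Integration by parts gives, for smooth $f$,
$$\Big|\sum_jf(x_j)-n\int f\,d\omega_\delta\Big|\le\tfrac12\operatorname{Var}_{[m,\Lambda]}f.$$
For $z=x+iy\in U$ put $z'=x+2i\delta$. Then $|h(z)|\le|h(z')|$ and $\operatorname{dist}(z',\Sigma)\le3\delta$. Apply the last inequality to $\log t$ and to $\log|z'-t|$, whose variation is at most $2\log(C/\delta)$. We obtain
$$\max_U|h|\le C\delta^{-1}q(\delta)^n\exp\big(n\theta(\delta,3)\big).\tag{8}$$

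Next we correct $h$ for the eigenvalues outside $U$. Complexify $H$. Let $F$ be the spectral part of $A_2$ belonging to its $k$ largest singular values, and put $A'=A-F$. Then $\operatorname{sp}A'\subset\Sigma+[-\delta,\delta]$. The function
$$\chi(z)=\det\big(I+F(A'-z)^{-1}\big)$$
is analytic off $\operatorname{sp}A'$ and tends to $1$ at infinity. Since
$$A-z=\big(I+F(A'-z)^{-1}\big)(A'-z),$$
it vanishes on $\operatorname{sp}A\setminus\operatorname{sp}A'$.

For $B$ of finite rank with $I+B$ invertible, both $|\det(I+B)|$ and $\|\det(I+B)(I+B)^{-1}\|$ are at most $\prod_j(1+s_j(B))$. Indeed, in finite dimension they are products of all, respectively all but one, of the numbers $s_j(I+B)\le1+s_j(B)$. The general case follows by splitting off the span of the ranges of $B$ and $B^*$.

On $\partial U$ we have $\|(A'-z)^{-1}\|\le1/\delta$. So, for nonreal $z\in\partial U$, we have $|\chi(z)|\le\Pi$ and $\|\chi(z)(A-z)^{-1}\|\le\Pi/\delta$. Consequently
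$$\frac{|\chi(z)|}{|z-\lambda|}\le\frac\Pi\delta\qquad\text{for }\lambda\in\operatorname{sp}A\cup\{0\}.\tag{9}$$

Let $p$ be the polynomial part of the Laurent series of $\chi h$ at infinity. It is real and has degree $n$. The value $p(\lambda)$ is the Cauchy integral of $\chi h$ over a large circle. Shrinking the circle to $\partial U$ gives
$$\frac1{2\pi i}\oint_{\partial U}\frac{\chi(z)h(z)}{z-\lambda}\,dz=
\begin{cases}p(\lambda),&\lambda\in\operatorname{sp}A,\\ p(0)-\chi(0),&\lambda=0.\end{cases}$$
In the first case there is no residue, because either $\lambda$ is interior to $U$ or $\chi(\lambda)=0$.

By (9), all these integrals are bounded by $\eta=C\Pi\delta^{-1}\max_U|h|$. From (3) and $\varepsilon_n\le1$ we get $\varepsilon_n|\chi(0)|\le2\eta$. Moreover,
$$1/|\chi(0)|=|\det(I-FA^{-1})|\le\Pi.$$
Together with (8), this proves the lemma. Q.E.D.

**LEMMA 3.** *Let $1\le n\le r$ and $0<\delta\le\sigma_1$. Let $x_0,\dots,x_r$ be Fekete points of $E_\delta$, that is, points maximizing $\prod_{i<j}|x_i-x_j|$. Suppose that unit vectors $v_j$ satisfy $\|(A-x_j)v_j\|\le\eta$ and $|\langle e_0,v_j\rangle|\ge w\|e_0\|$. Then*
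$$\sqrt{\Lambda/m}\;\varepsilon_n\ge\frac{w\,q(\delta)^n}{r+1}-C^n\eta.$$

**Proof.** The Bernstein–Walsh inequality [13] states that $|p(z)|\le\exp(ng_\delta(z))\max_{E_\delta}|p|$ when $\deg p\le n$. Hence $\max_{E_\delta}|p_n|\ge q(\delta)^n$. The Lagrange basis polynomials of Fekete points are bounded by $1$ on $E_\delta$, so $|p_n(x_j)|\ge q(\delta)^n/(r+1)$ for some $j$.

The zeros of $p_n$ lie in $[m,\Lambda]$, so $|p_n'|\le C^n$ on this interval. By the spectral theorem, $\|(p_n(A)-p_n(x_j))v_j\|\le C^n\eta$. Therefore
$$\|e_n\|\ge|\langle e_0,p_n(A)v_j\rangle|\ge\big(w|p_n(x_j)|-C^n\eta\big)\|e_0\|.$$
It remains to note that $\|e_n\|/\|e_0\|\le\sqrt{\Lambda/m}\,\varepsilon_n$. Q.E.D.

**Proof of Theorem 1.** By (5) there is $\alpha>0$ such that
$$\sigma_j\le C(k/j)^\alpha\sigma_k\qquad(j\le k).\tag{10}$$
In particular $\log(1/\sigma_n)=O(\log n)$.

(i) Fix $\tau\in(0,1)$. For large $n$ apply Lemma 2 with $k=\lceil\tau n\rceil$ and $\delta=\sigma_k$. By (10) and $\sum_{j\le k}\log(k/j)\le k$, we have $\log\Pi\le Ck$. Also $\sigma_n\le\delta\le L\sigma_n$ with $L=C\tau^{-\alpha}$. Lemma 1 gives
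$$\frac1n\log\varepsilon_n\le\log q(\sigma_n)+\theta(\sigma_n,L)+\theta(\delta,3)+C\tau+o(1),$$
uniformly in $A_2$ and $u_0$. The two terms $\theta$ are always bounded. For infinite $\Sigma$ they tend to zero, and we then let $\tau\to0$.

(ii) For $l=1,2,\dots$ put $\delta_l=\sigma_{2^{l+2}}$ and take a block of $2^l+1$ Fekete points of $E_{\delta_l}$. List these points block after block as $x_1,x_2,\dots$, and let $l(j)$ be the number of the block of $x_j$. Write $x_j=\xi_j+y_j$ with $\xi_j\in\Sigma$ and $0\le y_j\le\delta_{l(j)}$. Since $j\le2^{l(j)+2}$, we have $y_j\le\sigma_j$.

By Weyl's criterion for the essential spectrum, we can choose successively orthonormal vectors $v_j$ with $\|(A_1-\xi_j)v_j\|\le\exp(-4^{l(j)})$. Define
$$A_2=\sum_jy_j\langle\cdot,v_j\rangle v_j,\qquad e_0=\sum_j2^{-l(j)}v_j.$$
Then $A_2\ge0$, $s_j(A_2)\le\sigma_j$, and $(A-x_j)v_j=(A_1-\xi_j)v_j$.

For $2^{l-1}<n\le2^l$, Lemma 3 applied to block $l$ gives
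$$\varepsilon_n\ge C^{-1}n^{-2}q(\sigma_{8n})^n-C^n\exp(-n^2).$$
The last term is negligible, because $q(\delta)\ge\delta/(4\Lambda)$ by (4). By (10) and Lemma 1, $q(\sigma_{8n})\asymp q(\sigma_n)$, and the ratio tends to $1$ if $\Sigma$ is infinite. Together with (i), this proves (ii). Q.E.D.

For finite $\Sigma$ the terms $\theta$ do not tend to zero, so Theorem 2 needs a finer argument. For a finite set $X\subset(0,\infty)$ and a finite set $Y\subset\mathbb R$, both nonempty, define
$$\ell(x)=\prod_{x'\in X\setminus\{x\}}\frac{x'}{|x-x'|},\qquad
\frac1{\varepsilon(X)}=\sum_{x\in X}\ell(x),\qquad
\frac1{t(Y)}=\sum_{y\in Y}\ \prod_{y'\in Y\setminus\{y\}}\frac1{|y-y'|}.$$

**LEMMA 4** (Greenbaum [6]). *If $X$ consists of $n+1$ distinct eigenvalues of $A$, then $\varepsilon_n\ge\varepsilon(X)$ for some $u_0$. If $\dim H<\infty$ and $\varepsilon_n>0$, then $\varepsilon_n\le\varepsilon(X)$ for some such $X$.*

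**Proof.** Let $p(0)=1$ and $\deg p\le n$. Lagrange interpolation gives $1\le\sum\ell(x)|p(x)|$, with equality if $p$ alternates in sign on $X$.

For the first assertion take $e_0=\sum(\ell(x)/x)^{1/2}v_x$, where the $v_x$ are unit eigenvectors. By the Cauchy–Schwarz inequality,
$$\varepsilon_n^2=\frac{\sum\ell(x)p_n(x)^2}{\sum\ell(x)}\ge\varepsilon(X)^2.$$

For the second, note that $\operatorname{sp}A$ has at least $n+1$ points. By the alternation theorem, the polynomial $p$ of least maximum modulus on $\operatorname{sp}A$ attains this maximum with alternating signs on a set $X$ of $n+1$ points. The maximum therefore equals $\varepsilon(X)$, and (3) applies. Q.E.D.

Let $\nu$ be the distribution of $a+2\cos\vartheta$, where $\vartheta$ is uniform on $[0,\pi]$. The next lemma is a discrete relative of the inequality in [1].

**LEMMA 5.** *Let $Y$ consist of $k+1\ge2$ real numbers, nonnegative if $a=2$, and put $\beta=(t(Y)/2)^{1/k}$. Let $f(x)=(x-s)_+$ with $s\ge0$, or $f(x)=x^p$ with $p>0$. Then*
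$$\sum_{y\in Y}f(|y|)\ge k\int f(\beta|x|)\,d\nu(x).$$

**Proof.** Write $Y=\{y_0<\dots<y_k\}$. The polynomial $P$ of degree $k$ with $P(y_j)=(-1)^{k-j}$ has leading coefficient $1/t(Y)$. For $0<\vartheta<\pi$, the polynomial $P-\cos\vartheta$ has one zero $z_j(\vartheta)$ in each interval $(y_{j-1},y_j)$. Let $\rho$ be the average of the distributions of $z_1,\dots,z_k$.

We have $|z_j|\le\max(|y_{j-1}|,|y_j|)$. The sequence $|y_j|$ first decreases and then increases, so these $k$ maxima are attained at distinct points of $Y$. Thus
$$k\int f(|z|)\,d\rho(z)\le\sum_{y\in Y}f(|y|).\tag{11}$$

For real $x$ we use the classical formula
$$G(x):=\int\log|x-y|\,d\nu(y)=\operatorname{arcosh}\max(1,|x-a|/2).$$
It shows that the mean of $\log|v-\cos\vartheta|$ is at least $-\log2$ for every real $v$. Hence
$$\int\log|x-z|\,d\rho(z)=\frac1{k\pi}\int_0^\pi\log\big|t(Y)(P(x)-\cos\vartheta)\big|\,d\vartheta\ge\log\beta.$$
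Replace $x$ by $rx$, where $r>0$, and integrate against $\nu$. Since $G\ge0$, we get
$$\int G(z/r)\,d\rho(z)\ge\log^+(\beta/r)=\int G(\beta x/r)\,d\nu(x).\tag{12}$$
For $\beta\le r$ the equality in (12) holds because $G$ vanishes on $[a-2,a+2]$, an interval containing $0$. For $\beta>r$, Fubini's theorem turns the last integral into $\log(\beta/r)+\int G(ry/\beta)\,d\nu(y)$, and the second term vanishes for the same reason.

By (11) and (12), it suffices to write $f(|x|)$ as an integral of the functions $G(x/r)$ against a positive measure in $r$. This is needed for $x\in\mathbb R$ if $a=0$, and for $x\ge0$ if $a=2$.

For powers, $\int_0^\infty G(x/r)r^{p-1}dr$ is a finite positive multiple of $|x|^p$, by scaling. For $x\geq0$ and $s\ge0$ we have
$$(x-s)_+=\frac2\pi\int_s^\infty\operatorname{arcosh}\max(1,x/v)\,\frac{v\,dv}{\sqrt{v^2-s^2}}.\tag{13}$$
This follows by integrating in $x$ the identity
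$$\int_s^x\frac{2v\,dv}{\pi\sqrt{(v^2-s^2)(x^2-v^2)}}=1\qquad(x>s).$$
Formula (13) settles the case $a=0$.

For $a=2$ and $x\ge0$ we have $G(x/r)=2\operatorname{arcosh}\max(1,\sqrt{x/(4r)})$. The function $w\mapsto f(w^2)$ is convex and nondecreasing on $[0,\infty)$ and vanishes at $0$. It is therefore a positive mixture of the functions $(w-s)_+$, and we apply (13) at $w=\sqrt x$. Q.E.D.

**LEMMA 6.** *Let $\dim H<\infty$ and $\operatorname{sp}A_1\subset\{c_1<\dots<c_N\}$. Let $0<\delta\le1$, with $3\delta$ smaller than every gap $c_{i+1}-c_i$. Let $k$ be the number of singular values of $A_2$ exceeding $\delta^2/2$. Then we can discard at most $(3N+1)k$ eigenvalues of $A$, counted with multiplicity, so that:*

- *the remaining ones have the form $c_i+y$ with $|y|\le\delta$, and with $y\ge0$ if $A_2\ge0$;*
- *the list $\mathbf y$ of all these numbers $y$ satisfies $\Phi(\mathbf y)\le(1+\delta)\kappa\,\Phi(A_2)$.*

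**Proof.** Let $P_i$ be the orthogonal projection onto $\ker(A_1-c_i)$, and let $\mathcal N(t;B)$ be the number of eigenvalues of $B$ greater than $t$. Superscripts $\pm$ denote positive and negative parts.

Remove from $A_2$ the spectral part belonging to its $k$ largest singular values, and call the rest $K$. Then $\|K\|\le\delta^2/2$. By interlacing, the numbers of eigenvalues of $A$ and of $A'=A_1+K$ in any interval differ by at most $k$. So at most $(N+1)k$ eigenvalues of $A$ are farther than $\delta$ from all the $c_i$. We discard them.

Fix $i$ and put $P=P_i$. By the Cauchy–Schwarz inequality,
$$K\le K^+\le B:=(1+\delta)PK^+P+(1+1/\delta)P^\perp K^+P^\perp,\qquad 0\le B\le\delta I.$$
Let $D=\sum_{l>i}\operatorname{rank}P_l$ and $0\le t<\delta$. Since $A_1+B$ commutes with $P$,
$$\mathcal N(c_i+t;A')\le\mathcal N(c_i+t;A_1+B)=D+\mathcal N\big(t;(1+\delta)PK^+P\big).$$
Also $\mathcal N(c_i+\delta;A')=D$ and $K^+\le A_2^+$. Thus $A$ has at most $k+\mathcal N(t;(1+\delta)PA_2^+P)$ eigenvalues in $(c_i+t,c_i+\delta]$. The same argument applies to $-A$.

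In each of the $2N$ intervals $(c_i,c_i+\delta]$ and $[c_i-\delta,c_i)$, discard the $k$ eigenvalues farthest from $c_i$, or all of them if there are fewer. The remaining eigenvalues $c_i+y$ satisfy
$$\#\{y:\pm y>t\}\le\mathcal N\big(t;(1+\delta)P_iA_2^\pm P_i\big)\qquad(t\ge0).\tag{14}$$
This proves the first assertion.

If $\Phi$ is a norm, the Lidskii–Mirsky theorem [2] states that $\Phi(\lambda(A)-\lambda(A_1))\le\Phi(A_2)$ for the ordered lists of eigenvalues. Since $|y|$ is the distance from $c_i+y$ to $\{c_1,\dots,c_N\}$, we get $\Phi(\mathbf y)\le\Phi(A_2)$.

If $p<1$, the function $B\mapsto\operatorname{tr}B^p$ is concave on positive semidefinite matrices. Therefore, for $B\ge0$,
$$\sum_i\operatorname{tr}(P_iBP_i)^p=\sum_i\operatorname{tr}(B^{1/2}P_iB^{1/2})^p\le N\operatorname{tr}(B/N)^p=\kappa^p\operatorname{tr}B^p.$$
Apply this to $A_2^+$ and $A_2^-$, add, and use (14). Q.E.D.

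**Proof of Theorem 2.** Put $\mu_p=\int|x|^pd\nu$, and
$$b_n=M/\Phi(T_n)\ \text{ for a norm},\qquad b_n=\kappa M(\mu_pn)^{-1/p}\ \text{ for }p<1.$$
The eigenvalues of $T_n$ are $a+2\cos\frac{j\pi}{n+1}$, $1\le j\le n$. So $b_n\sim\kappa M/\Phi(T_n)$ in both cases, by Riemann sums.

For large $n$ at least half of these eigenvalues have modulus at least $1$. Hence $\varphi(\lfloor n/2\rfloor)\le\Phi(T_n)\le4\varphi(n)$. For a norm, the triangle inequality gives $|\Phi(T_{n+1})-\Phi(T_n)|\le4$. Consequently
$$b_n\asymp\sigma_n,\qquad b_{n+1}\sim b_n,\qquad\log(1/b_n)=O(\log n).\tag{15}$$

*Infinite $\Sigma$.* By (15) and Lemma 1, $q(4b_n)\sim q(\sigma_n)\sim q(\sigma_{n+1})$. The upper bound is therefore Theorem 1(i).

For the lower bound, repeat the construction in Theorem 1(ii) with a single block of $n+1$ Fekete points of $E_{\sigma_{n+1}}$, and take $e_0=\sum v_j$. Then $A_2\ge0$ and $\Phi(A_2)\le\sigma_{n+1}\varphi(n+1)=M$. The number $\eta$ in Lemma 3 can be made arbitrarily small, so $W_n\ge C^{-1}n^{-3/2}q(\sigma_{n+1})^n$.

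*Finite $\Sigma$.* By Lemma 1(i), it is enough to prove that $\sqrt[n]{W_n}\sim\gamma b_n^{1/N}$. Suppose that a set $X\subset[m,\Lambda]$ of $n+1$ points is a disjoint union
$$X=X_0\cup\bigcup_i(c_i+Y_i),\qquad Y_i\subset[-\delta,\delta],\quad n_i=|Y_i|,$$
with $\delta$ small. For $n_i\ge1$ put
$$H_i=\log t(Y_i)+\sum_{l\ne i}n_l\log|c_i-c_l|-\sum_ln_l\log c_l.$$
Consider $\ell(x)$ for $x\in c_i+Y_i$. Replace each numerator from $c_l+Y_l$ by $c_l$, and each distance to another cluster by $|c_i-c_l|$. Every replacement costs a factor $\exp O(\delta)$, and every point of $X_0$ contributes a factor at least $m/\Lambda$. Hence
$$\log\varepsilon(X)\le H_i+C(\delta n+|X_0|+1).\tag{16}$$
If $X_0$ is empty and all $n_i\ge1$, the same computation gives
$$\log\varepsilon(X)\ge\min_iH_i-C(\delta n+1).\tag{17}$$

*Lower bound.* The numbers
$$h_i=\frac1N\sum_{l\ne i}\log|c_i-c_l|-\frac1N\sum_l\log c_l$$
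have mean $\log\gamma$. We can therefore choose integers $n_i$ with sum $n+1$ and
$$n_i=\frac nN+\frac{(h_i-\log\gamma)\,n}{\log(1/b_n)}+O(1).\tag{18}$$
We shall construct an admissible $A_2$ for which $A$ has eigenvalues $c_i+Y_i$, where $|Y_i|=n_i$, the points of $Y_i$ are $O(b_n)$, and
$$\log t(Y_i)\ge n_i\log b_n-o(n).\tag{19}$$
Then (18) gives $H_i\ge\frac nN\log b_n+n\log\gamma-o(n)$ for every $i$. The lower bound follows from (17) and Lemma 4.

All eigenspaces of $A_1$ are infinite-dimensional. So we may prescribe $A_2$ on a finite-dimensional $A_1$-invariant subspace with any multiplicities, and set it to zero on the complement.

At the eigenvalue $a+2\cos\vartheta_j$, the derivative of the characteristic polynomial of $T_k$ has modulus $(k+1)/(2\sin^2\vartheta_j)$. The reciprocals of these numbers sum to $1$. Thus $t(b\cdot\operatorname{sp}T_k)=b^{k-1}$ for $b>0$.

If $\Phi$ is a norm, take $A_2=b_{n+1}\bigoplus_iT_{n_i}$, with the $i$-th block in $\ker(A_1-c_i)$. Deleting off-diagonal blocks does not increase a symmetric norm [2], so $\Phi(A_2)\le b_{n+1}\Phi(T_{n+1})=M$. The sets $Y_i=b_{n+1}\operatorname{sp}T_{n_i}$ satisfy (19).

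If $p<1$, let $k=\max n_i$ and let $\mathbf J$ be the $N\times N$ matrix of ones. On a subspace where $A_1=\operatorname{diag}(c_i)\otimes I_k$, take
$$A_2=b\,\mathbf J\otimes T_k,\qquad b=\frac M{N\Phi(T_k)}\sim b_n.$$
Then $\Phi(A_2)=M$. The eigenvalues of $A$ on this subspace are $\psi_i(b\tau)$ with $\tau\in\operatorname{sp}T_k$, where $\psi_i(s)$ is the eigenvalue of $\operatorname{diag}(c_l)+s\mathbf J$ near $c_i$. The function $\psi_i$ is analytic near $0$, and $\psi_i'(0)=1$.

Form $Y_i$ from any $n_i$ of the numbers $\psi_i(b\tau)-c_i$. Deleting a point from a set of diameter at most $4$ divides $t$ by at most $4$. Therefore
$$t(Y_i)\ge\big(b(1-O(b))\big)^{n_i-1}4^{-(k-n_i)}.$$
This gives (19), since $k-n_i=o(n)$.

In both constructions $A_2\ge0$ when $a=2$. Also $\|A_2\|\to0$, so $A\ge mI$ for large $n$.

*Upper bound.* For each large $n$ choose $A_2$ and $u_0$ with $\varepsilon_n\ge W_n/2$. Compress the problem to the span of the vectors $P_iA^je_0$, $1\le i\le N$, $0\le j\le n$, where the $P_i$ are the spectral projections of $A_1$. This space is finite-dimensional and invariant under $A_1$. The compression preserves $\varepsilon_n$, the bounds $mI\le A\le\Lambda I$ and positivity of $A_2$, and it does not increase any $s_j(A_2)$.

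Fix a small $\delta$. Take $X$ from Lemma 4 and split it according to Lemma 6, placing discarded eigenvalues in $X_0$. Since $s_j(A_2)\le\sigma_j\to0$, the size of $X_0$ is bounded independently of $n$.

Let $\mathcal I$ be a nonempty set of indices with $n_i\ge2$, and suppose that $k=\sum_{i\in\mathcal I}(n_i-1)\ge2$. We claim that
$$\sum_{i\in\mathcal I}\log t(Y_i)\le k\log\big((1+\delta)b_k\big)+N\log2.\tag{20}$$
Define $\beta$ by $\beta^k=\prod_{i\in\mathcal I}(t(Y_i)/2)$. For the functions $f$ of Lemma 5, the map $v\mapsto f(|x|\exp v)$ is convex. That lemma and Jensen's inequality give
$$\sum_{i\in\mathcal I}\sum_{y\in Y_i}f(|y|)\ge k\int f(\beta|x|)\,d\nu(x).\tag{21}$$
For $p<1$, take $f(x)=x^p$. Lemma 6 then yields $\beta\le(1+\delta)b_k$.

For a norm, take $f(x)=(x-s)_+$. The matrix $T_k$ is the compression of multiplication by $a+2\cos\vartheta$ to the span of $\exp(ij\vartheta)$, $1\le j\le k$, in $L^2(d\vartheta/2\pi)$ on the circle. Its orthonormal eigenvectors satisfy $\sum|v(\vartheta)|^2=k$. Applying Jensen's inequality to each of them gives
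$$\sum_{\tau\in\operatorname{sp}T_k}f(\beta|\tau|)\le k\int f(\beta|x|)\,d\nu(x).$$
Combined with (21) for all $s\ge0$, this says that the singular values of $\beta T_k$ are weakly majorized by the numbers $|y|$. Symmetric norms are monotone under weak majorization [2]. By Lemma 6, $\beta\Phi(T_k)\le(1+\delta)M$, so again $\beta\le(1+\delta)b_k$. This proves (20).

Pass to a subsequence which realizes
$$\Omega=\limsup_n\Big(\frac1n\log W_n-\frac1N\log b_n\Big)$$
and on which every $n_i/n$ converges. The limits have sum $1$.

Suppose that one of them exceeds $1/N$. Apply (20) to that index alone. By (10), (15) and (16), we obtain $\log W_n\le(n_i-1)\log b_n+O(n)$. This forces $\Omega=-\infty$, contrary to the lower bound.

Hence $n_i/n\to1/N$ for all $i$. Average (16) over $i$, and apply (20) with all indices, so that $k=n-O(1)$. By (15),
$$\log W_n\le\frac nN\log b_n+n\log\gamma+C\delta n+o(n).$$
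Thus $\Omega\le\log\gamma+C\delta$. Letting $\delta\to0$ completes the proof. Q.E.D.

Under the hypotheses of the theorems, the worst perturbation acts at step $n$ as if it had widened every point of $\Sigma$ to an interval of length comparable to $\sigma_n$. Take, for instance, $N$ eigenvalues of infinite multiplicity and the Schatten ball $\sum s_j(A_2)^p\le M^p$ with $0<p<\infty$. Then (6) becomes
$$\lim_{n\to\infty}n^{\frac2{pN}}\sup_{A_2,\,u_0}\sqrt[n]{Q_n/Q_0}
=\gamma^2\left(\frac{N^{\max(1-p,\,0)}M^p}{\mu_p}\right)^{\frac2{pN}}.$$
Here $\mu_p=\Gamma(2p+1)/\Gamma(p+1)^2$ for $A_2\ge0$, and $\mu_p=\Gamma(p+1)/\Gamma(p/2+1)^2$ without the sign condition.

For the problem (1), (2), Theorem 1 gives $\sqrt[n]{Q_n}=O(n^{-4/N})$ if $\Sigma$ has $N$ points. If $\Sigma$ is infinite, Theorem 1 and Lemma 1 give $\sqrt[n]{Q_n}\le(1+o(1))\,q(n^{-2})^2$. The leading term of the latter bound depends on $R$ alone, and not on the dynamics or the delay. For this particular problem we claim only upper bounds.

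**Remark 1.** For non-algebraic $A_1$ the superlinear convergence can be very slow. Let $\Sigma=\{1\}\cup\{1+1/j:j\ge1\}$ and $T=\log(1/\delta)$.

Recall that $-\log\operatorname{cap}E_\delta$ is the least logarithmic energy of a probability measure on $E_\delta$. Project such measures to $\Sigma$, and conversely convolve measures on $\Sigma$ with the uniform distribution on $[0,\delta]$. This shows that
$$-\log\operatorname{cap}E_\delta=\min_\mu\iint\log\frac1{\max(|x-y|,\delta)}\,d\mu(x)\,d\mu(y)+O(1),$$
where $\mu$ runs over probability measures on $\Sigma$.

The uniform measure on the points with $j\le T$ gives at most $\log T+O(1)$. For the opposite bound, give the point $1$ the index $\infty$, let $w_j$ be the masses of $\mu$, and put $f_j=\log^+(T/j)$. The kernel is at least $\log T-f_i-f_j$, and it equals $T$ on the diagonal. Since $\sum f_j^2\le2T$, the double integral is at least
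$$\log T-2\sum w_jf_j+(T-\log T)\sum w_j^2\ \ge\ \log T-\frac{2T}{T-\log T}.$$
Therefore $q(\delta)\asymp1/\log(1/\delta)$. If the eigenvalues $1+1/j$ have infinite multiplicity and $\sigma_j=j^{-\alpha}$, the worst-case rate is $\sqrt[n]{Q_n}\asymp(\log n)^{-2}$ for every $\alpha>0$.

**Remark 2.** The factor $\kappa$ comes from coupling different eigenspaces of $A_1$. If $A_2$ commutes with $A_1$, simultaneous diagonalization gives Lemma 6 with $\kappa=1$, and hence the upper bound (6) with $\kappa=1$. So for $p<1$ and $2\le N<\infty$, commuting perturbations do not reach the worst-case constant. For every norm covered by Theorem 2 they do.

**Remark 3.** Condition (5) cannot simply be omitted. Let $A_1=I$, and let $A_2$ have the eigenvalues $\sigma_j=2^{-j}$. For $X=\{1+2^{-j}:1\le j\le n+1\}$ we have $\ell(x)\le4^n2^{n(n+1)/2}$. By Lemma 4, the worst value of $\sqrt[n]{\varepsilon_n}$ is at least a constant times $2^{-n/2}$, whereas $q(\sigma_n)\asymp2^{-n}$.

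For finite $\Sigma$ we have determined the exact constant for balls, where the extremal problems depend on $n$. We have not determined it for the termwise constraint $s_j(A_2)\le\sigma_j$.
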